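# EXACT AND OPTIMAL OBJECTIVE GAPS FOR ADAPTIVE PAIRWISE-FEEDBACK SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A KL-regularized policy over finitely many responses can be built directly from pairwise comparisons, as the occupation measure of a walk that the comparisons steer. For the multi-prompt procedure CTM, the known expected objective gap after $T$ rounds is $O(T^{-1/2})$. Whether CTM attains the rate and leading constant of its oracle, and what happens at stopping times, were left open.

We answer these questions without changing CTM. Its expected gap equals the oracle's leading $1/T$ term up to $O(T^{-3/2})$, and the same constant governs a Wald-type identity at every integrable stopping time.

We then improve on the oracle itself. A new direct sampler has expected gap $G/B+O(B^{-3/2}\log B)$ after $B$ comparisons. The constant $G$ is locally minimax among all adaptive procedures, including those that fit a reward model. At temperature $1/m$, it is smaller than the oracle's constant by a factor greater than $2^{m-1}/m$ on every instance.

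## 1 INTRODUCTION

A judge who cannot score a language-model response can often say which of two responses is better. Such judgments are usually turned into a policy by fitting a model (Christiano et al., 2017; Rafailov et al., 2023). With a finite list of candidates there is another route: let the judgments move a walker among the candidates, and report where it has spent its time.

Anonymous (2027) developed this route for prompts $x$ with weights $f_x$, reference policies $q_x$, and unknown utilities $r_x$. The objective, at temperature $1/m$ for an integer $m\ge1$, is

$$J(\pi)=\sum_x f_x\Big[\sum_s\pi_x(s)r_x(s)-\frac1m\,\mathrm{KL}(\pi_x\|q_x)\Big].\tag{1}$$

Their sampler, RWPS, accepts a proposal that wins $m$ comparisons out of $m$. Their scheduler, CTM, learns how to divide updates among prompts. An oracle that knows the best division has expected gap asymptotic to $D/(mT)$ after $T$ updates, for an explicit constant $D$. Their main theorem (Theorem 4.4) bounds the gap of CTM by $O(T^{-1/2})$ in expectation and $O_p(T^{-1})$ in probability, at deterministic horizons.

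We first show that CTM loses nothing against this oracle to leading order. The oracle, however, still uses RWPS, which accepts an equally good proposal with probability only $2^{-m}$. This leaves the question of how much accuracy direct sampling must give up.

To leading order, it need give up none. We join pairs of responses by paths of $m$ links, so that each comparison can move the walker. We also replace random proposals by deterministic clocks. The time spent at each vertex then solves the Bradley–Terry likelihood equations of the resulting graph up to a bounded error. Retuning the clocks at doubling times gives an occupation policy with the best possible leading constant.

### 1.1 Contributions

- **The oracle constant for CTM.** The expected gap of the original algorithm is $D/(mT)+O(T^{-3/2})$. We also prove two guarantees at arbitrary stopping times and an exact law of the iterated logarithm (Theorem 4.2). This settles the theoretical questions posed by Anonymous (2027, Section 6).
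- **An efficient local sampler.** The Clocked Winner Walk converges to the target policy for every tuning (Theorem 3.1). Its optimized difficulty is below $m2^{1-m}$ times that of RWPS, and has a bound that does not involve the utility range (Proposition 3.2).
- **Optimal allocation by direct sampling.** An anytime multi-prompt version attains the local minimax constant $G<m2^{1-m}D$, with remainder $O(B^{-3/2}\log B)$ and the same stopping-time guarantees (Theorem 4.3). It needs no prior bound on the utilities.

### 1.2 Related work

**Design for preference optimization.** Our design criterion is a classical trace criterion; see Graßhoff & Schwabe (2008) for optimal design in the Bradley–Terry model. Han et al. (2026) show that this criterion controls the gap of direct preference optimization under a fixed design, up to constant factors. Du et al. (2026) obtain the exact local minimax constant for a fixed design and attain it with a fitted one-step estimator, with remainder $o(1/B)$. Liu (2026) identifies the optimal allocation constant for KL-regularized control with a generative model, leaving the estimation of the allocation to future work. Our lower bound is the usual van Trees argument. The new part is attainment by an occupation measure, with a learned design and at all horizons.

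**Comparison-driven chains.** Winner-stays chains are instances of Barker's (1965) rule; see Sanborn & Griffiths (2007) and Hamilton et al. (2023). Maystre & Grossglauser (2015) express the maximum-likelihood estimate as the stationary law of a chain whose rates depend on that estimate. Our clocks adapt rotor walks, and our use of potentials follows Holroyd & Propp (2010). Intermediate states with adjustable weights recall umbrella sampling (Torrie & Valleau, 1977), and reweighting holding times is a known variance-reduction device (Douc & Robert, 2011).

**Adaptive allocation.** Oracle allocations have been matched for means (Antos et al., 2010), discrete distributions (Shekhar et al., 2019), and transition matrices (Talebi & Maillard, 2019). Those results concern other losses and schedulers. The tracking rule is from Garivier & Kaufmann (2016). Our analysis of CTM builds on the spectral and Poisson decompositions of Anonymous (2027).

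## 2 PROBLEM FORMULATION

**Prompts and pairwise feedback.** There are $M$ prompts, with weights $f_x>0$ summing to one. Prompt $x$ has responses $\mathcal S_x=\{1,\dots,K_x\}$, where $K_x\ge2$, and $q_x$ has full support. Given the past, a comparison of $s$ with $s'$ favors $s$ with probability

$$p_x(s,s')=\frac{e^{r_x(s)}}{e^{r_x(s)}+e^{r_x(s')}}.$$

Only utility differences matter, so we set $r_x(1)=0$.

**Policy objective.** The maximizer of (1) is $\pi^*_x\propto q_xe^{mr_x}$. Substituting this into (1) shows that the policy $\widehat\pi_t$ returned after $t$ rounds has gap

$$\Delta_t:=J(\pi^*)-J(\widehat\pi_t)=\frac1m\sum_xf_x\,\mathrm{KL}(\widehat\pi_{x,t}\|\pi_x^*).\tag{2}$$

Stopping times refer to the filtration $(\mathcal F_t)$ generated by all observations through round $t$.

**The repeated-win sampler.** We recall the constructions of Anonymous (2027). RWPS has the positive kernel $P_x$ with off-diagonal entries $P_x(s,s')=q_x(s')p_x(s',s)^m$. It is reversible with respect to $\pi_x^*$, with eigenvalues $1>\lambda_{x,2}\ge\dots\ge\lambda_{x,K_x}>-1$. Its difficulty is

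$$d_x=\frac12\sum_{j\ge2}\frac{1+\lambda_{x,j}}{1-\lambda_{x,j}}=d(P_x),\qquad d(P):=\operatorname{tr}\big[(I-P+\mathbf 1\pi(P)^\top)^{-1}\big]-\frac{K_x+1}2,$$

where $\pi(P)$ is the stationary law of $P$.

**The scheduler CTM.** Let $V_{x,k}(s,s')$ count transitions from $s$ to $s'$ in the first $k$ updates of prompt $x$, and let $V_{x,k}(s)$ be the row sum. Let $N_x(t)$ count its updates in the first $t$ rounds. With a fixed $\alpha>0$ and $\varepsilon_t=(t+1)^{-1/2}$, CTM forms

$$\widehat P_{x,k}(s,s')=\frac{V_{x,k}(s,s')+\alpha q_x(s')}{V_{x,k}(s)+\alpha},\qquad \widehat\omega_x(t)\propto\sqrt{f_x\max\{d(\widehat P_{x,N_x(t)}),\varepsilon_t\}},$$

and $\bar\omega_x(t)=(1-\varepsilon_t)\widehat\omega_x(t)+\varepsilon_t/M$. Round $t+1$ updates a prompt maximizing $\sum_{u=0}^t\bar\omega_x(u)-N_x(t)$. The output for each prompt is the empirical law of its post-update states, or its initial state if it has had no update.

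**Benchmark.** The oracle proportions and constant are

$$\omega_x^{\rm or}\propto\sqrt{f_xd_x},\qquad D:=\Big(\sum_x\sqrt{f_xd_x}\Big)^2.$$

Since $T$ updates are allowed $B=mT$ comparisons, the oracle's leading gap is $D/(mT)=D/B$.

## 3 SINGLE-PROMPT SAMPLER

Fix a prompt and omit $x$. The *Clocked Winner Walk* (CWW) takes two inputs. The first is a *design* $w$, a probability vector on unordered response pairs whose support connects $\mathcal S$. The second is a *tuning vector* $\theta\in\mathbb R^{\mathcal S}$.

For each pair $e=\{s,s'\}$ with $w_e>0$, create a path $s=u_0,u_1,\dots,u_m=s'$ with its own interior vertices. A *contest* on the link $\{u_j,u_{j+1}\}$ is one fresh comparison of $s$ with $s'$. Its winner is $u_j$ if $s$ is preferred and $u_{j+1}$ otherwise. Extend $\theta$ linearly along each path, and give each link $\ell=\{u,u'\}$ on path $e$ the rate

$$a_\ell=\frac{w_e}{m\,(e^{m\theta(u)}+e^{m\theta(u')})}.$$

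**Algorithm 1** Clocked Winner Walk (CWW)

1. Give every vertex $u$ a clock $L(u)=0$. For each link $\ell$ containing $u$, set alarms on this clock at $1/a_\ell,2/a_\ell,\dots$.
2. Place the walker at response $1$.
3. At each step, advance only the current vertex's clock, to its earliest unused alarm. Break ties by a fixed rule.
4. Mark that alarm as used, hold a contest on its link, and move to the winner.

**Returned policy.** After $n$ steps, and hence exactly $n$ comparisons, return

$$\widehat\pi_n(s)\propto q(s)\big(1+L_n(s)\big),\qquad s\in\mathcal S.$$

If the clock at $s$ runs at speed $1/q(s)$, then $q(s)L_n(s)$ is the time spent at $s$. Apart from the initial unit, the output is therefore the occupation measure of the walk, restricted to the responses.

**Why the clocks are efficient.** A link $\ell=\{u,u'\}$ has been contested $n_\ell=a_\ell(L(u)+L(u'))+O(1)$ times. The numbers of steps that begin and end at $u$ differ by at most one. Hence, once the clocks are positive,

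$$\#\{\text{contests won by }u\}=L(u)\sum_{\ell\ni u}a_\ell+O(1)=\sum_{\ell=\{u,u'\}}n_\ell\frac{L(u)}{L(u)+L(u')}+O(1).$$

These are the Bradley–Terry likelihood equations, with the clocks as strengths.

**Local difficulty.** For $e=\{s,s'\}$, put $v_e=p(s,s')p(s',s)$. Let $R_w$ be the effective resistance on $\mathcal S$ with conductances $w_ev_e$:

$$R_w(s,s')=\sup_{h\in\mathbb R^{\mathcal S}}\Big\{2\big(h(s)-h(s')\big)-\sum_ew_ev_e(\nabla_eh)^2\Big\}.\tag{3}$$

Here $\nabla_eh$ is the difference of $h$ across $e$. Define

$$\Phi(w;r)=\frac m2\sum_{\{s,s'\}}\pi^*(s)\pi^*(s')R_w(s,s'),\qquad g=\min_{\text{designs }w}\Phi(w;r).\tag{4}$$

The notation $\Phi(w;\theta)$ means that $\theta$ replaces $r$ in both $v$ and $\pi^*$. By (3), on nonnegative weight vectors $\Phi$ is convex, lower semicontinuous, nonincreasing, and homogeneous of degree $-1$. It is finite exactly when the support connects $\mathcal S$. In particular, the minimum in (4) is attained and positive.

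**Theorem 3.1 (Exact target and leading coefficient).** *Fix $w$ and $\theta$, and let $\delta=\|\theta-r\|_\infty$. Then $\widehat\pi_n\to\pi^*$ almost surely, and*

$$\frac1m\,\mathbb E\,\mathrm{KL}(\widehat\pi_n\|\pi^*)=\frac An+O(n^{-3/2}),\qquad e^{-2m\delta}\le\frac A{\Phi(w;r)}\le e^{2m\delta}.$$

Thus tuning affects accuracy but not the limit. Appendix B.1 gives the proof. The next result compares the two samplers.

**Proposition 3.2 (Comparison of difficulties).** *Let $U=1-\sum_s\pi^*(s)q(s)<1$, and let $q_*$ be the reference probability of a response of highest utility. Then*

$$g\le m2^{1-m}\,U\,d,\qquad g\le16m\big(K+q_*^{-1/m}\big).\tag{5}$$

The factor $U$ is the stationary fraction of RWPS updates that query the judge. The first inequality therefore gives the same gain even if RWPS is not charged for self-proposals. The proof is in Appendix B.2.

## 4 ADAPTIVE ALLOCATION ACROSS PROMPTS

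We identify the best possible constant, describe a scheduler that attains it, and state the guarantees for both schedulers.

### 4.1 Optimal allocation with known utilities

By Cauchy–Schwarz, the minimum of $\sum_xf_xg_x/\omega_x$ over probability vectors $\omega$ is

$$G:=\Big(\sum_x\sqrt{f_xg_x}\Big)^2,\qquad\text{attained at }\ \omega_x^*\propto\sqrt{f_xg_x}.$$

**Proposition 4.1 (Information bound).** *For every $r$ and every $\delta>0$,*

$$\liminf_{B\to\infty}\ B\ \inf\ \sup_{\|r'-r\|_\infty\le\delta}\mathbb E_{r'}\Delta_B\ \ge\ G(r).$$

*The infimum is over all procedures that make at most $B$ adaptively chosen comparisons and output any policy. The gap is evaluated under $r'$.*

Appendix C.1 proves this bound.

### 4.2 Adaptive allocation with unknown utilities

The clock totals supply their own tuning. Each round below uses one comparison.

**Algorithm 2** Adaptive Clocked Walks (ACW)

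Set $\bar L_x(s)=1$ for all $x$ and $s$. In epoch $k=0,1,\dots$, consisting of rounds $2^k\le t<2^{k+1}$:

1. Let $\theta_{x,k}(s)$ be the projection of $m^{-1}\log(\bar L_x(s)/\bar L_x(1))$ onto $[-\sqrt k,\sqrt k]$.
2. Choose a design $w_{x,k}$ minimizing $\Phi_x(\cdot\,;\theta_{x,k})$. Set $\omega_{x,k}\propto\sqrt{f_x\Phi_x(w_{x,k};\theta_{x,k})}$.
3. Start a new CWW with inputs $(w_{x,k},\theta_{x,k})$ for each prompt.
4. In the $i$th round of the epoch, choose a prompt maximizing $i\omega_{x,k}$ minus its number of earlier steps in this epoch. Take one step of its walk. If a response's clock advances, add the increment to that response's total $\bar L_x(s)$.

Whenever stopped, return $\widehat\pi_{x,t}\propto q_x\bar L_x$.

Over $B$ rounds, ACW solves $O(\log B)$ convex design problems per prompt. It never optimizes a likelihood.

### 4.3 Guarantees for CTM and ACW

The constants below may depend on the instance, but not on the horizon or stopping time.

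**Theorem 4.2 (Objective-gap guarantees for CTM).** *Run CTM with any $\alpha>0$ and any initial responses, and put $A=D/m$.*

*(i) For every $T\ge1$,*
$$\Big|\mathbb E\Delta_T-\frac AT\Big|\le CT^{-3/2}.$$

*(ii) For every $T\ge1$ and every almost surely finite stopping time $\sigma\ge T$,*
$$\mathbb E\Delta_\sigma\le\frac{2A}T+CT^{-3/2}.$$

*(iii) For every $\beta\in(1/2,1)$ and every integrable stopping time $\sigma\ge1$,*
$$\big|\mathbb E[\sigma^2\Delta_\sigma]-A\,\mathbb E\sigma\big|\le C_\beta(\mathbb E\sigma)^\beta.$$

*(iv) Almost surely,*
$$\limsup_{t\to\infty}\frac{t\Delta_t}{\log\log t}=\max_x\frac{f_x}{m\,\omega^{\rm or}_x}\cdot\frac{1+\lambda_{x,2}}{1-\lambda_{x,2}}.$$

By (iii), $\mathbb E\Delta_\sigma\sim A/T$ for stopping times confined to $[T,(1+o(1))T]$. By (iv), $t\Delta_t$ crosses every level. So $\mathbb E[\sigma\Delta_\sigma]$ has no bound valid for all stopping times, which explains the weighting in (iii).

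**Theorem 4.3 (Optimal objective gap).** *For ACW and every $B\ge1$,*

$$\Big|\mathbb E\Delta_B-\frac GB\Big|\le CB^{-3/2}\log(2B).$$

*Parts (ii) and (iii) of Theorem 4.2 also hold, with $A=G$ and with remainder $CT^{-3/2}\log(2T)$ in (ii). The constants are uniform over bounded sets of utilities, and ACW attains the bound of Proposition 4.1 as $\delta\downarrow0$. Moreover,*

$$G<m2^{1-m}D\le D,\qquad G\le16m\Big(\sum_x\sqrt{f_x\big(K_x+q_{x,*}^{-1/m}\big)}\Big)^2.$$

*Proof sketch.* For each algorithm we construct a martingale $Z_t$ in global time such that $t^2\Delta_t$ is close to $|Z_t|^2$. Its predictable variation is close to $At$. The identity $\mathbb E|Z_\sigma|^2=\mathbb E\langle Z\rangle_\sigma$ then gives the constant, even though the allocation and the policy use the same data. The errors are controlled in two passes. A crude bound shows that the allocation is nearly correct outside an event of superpolynomially small probability. Repeating the estimate on the complement gives the square-root rate. Appendices C.2–C.4 contain the details. □

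## 5 EXAMPLES

The following single-prompt constants are exact calculations. With one prompt, $D=d$ and $G=g$.

**Equally good responses.** Let $r=0$ and let $q$ be uniform. Every nontrivial eigenvalue of RWPS equals $1-2^{-m}$. By convexity and symmetry the uniform design is optimal, and it has $R_w=4(K-1)$. Therefore

$$d=(K-1)\big(2^m-\tfrac12\big),\qquad g=\frac{m(K-1)^2}K.$$

For large $K$, this shows that the factor $2^{m-1}/m$ is sharp within a factor of two. For $K=10$ the values are:

| $m$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| CTM and its oracle, $d$ | 13.5 | 31.5 | 283.5 | 9211.5 |
| ACW, $g$ | 8.1 | 16.2 | 40.5 | 81 |

**A rarely proposed good response.** Let $K=2$, $r(2)=b>0$, and $q(2)=1/(1+e^{mb})$, so that $\pi^*$ is uniform. Then

$$d=\frac{(1+e^{mb})(1+e^{-b})^m-1}2,\qquad g=\frac m2\cosh^2(b/2).$$

The ratio grows as $e^{(m-1)b}$. The gain is thus unbounded already at $m=2$, the value used in the experiments of Anonymous (2027).

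## 6 CONCLUSION

CTM attains its oracle's expected rate and leading constant, and it admits guarantees at data-dependent stopping times. That oracle is strictly suboptimal on every instance. Clocked walks remove the remaining loss and reach the information bound with a time-weighted occupation policy.

These gains concern the leading coefficient. The remainder constants may be large when utilities are widely spread, so we do not claim that ACW is better at every finite budget. Sharp burn-in bounds and robustness to misspecified preferences remain open.

## AI Use and Reproducibility Statement

This paper was written by an AI system. It reports no experiments. The appendices prove all new results, using the standard facts stated there.

## References

Anonymous. Adaptive pairwise-feedback sampling for multi-prompt KL-regularized policies. Under review at ICLR, 2027.

A. Antos, V. Grover, and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411, 2010.

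A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Australian Journal of Physics*, 18, 1965.

P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

R. Douc and C. P. Robert. A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Annals of Statistics*, 39, 2011.

Z. Du, H. Zhang, H. Zhu, and B. Zhang. Optimal design for active preference learning with biased LLM judges. arXiv:2609.38860, 2026.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

U. Graßhoff and R. Schwabe. Optimal design for the Bradley–Terry paired comparison model. *Statistical Methods and Applications*, 17, 2008.

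P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

I. Hamilton, N. Tawn, and D. Firth. The many routes to the ubiquitous Bradley–Terry model. arXiv:2312.13619, 2023.

J. Han, V. Goyal, and W. Ma. Which pairs to compare for LLM post-training? arXiv:2606.19607, 2026.

A. E. Holroyd and J. Propp. Rotor walks and Markov chains. arXiv:0904.4507, 2010.

A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

L. Maystre and M. Grossglauser. Fast and accurate inference of Plackett–Luce models. *NeurIPS*, 2015.

R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

A. N. Sanborn and T. L. Griffiths. Markov chain Monte Carlo with people. *NeurIPS*, 2007.

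S. Shekhar, T. Javidi, and M. Ghavamzadeh. Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406, 2019.

W. F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 15, 1970.

M. S. Talebi and O.-A. Maillard. Learning multiple Markov chains via adaptive allocation. arXiv:1905.11128, 2019.

G. M. Torrie and J. P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling. *Journal of Computational Physics*, 23, 1977.

## A NOTATION

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a martingale $Z$, put $\langle Z\rangle_t=\sum_{u\le t}\mathbb E[|Z_u-Z_{u-1}|^2\mid\mathcal F_{u-1}]$. The relation $a\in e^{\pm c}b$ means $e^{-c}b\le a\le e^cb$.

**Moment orders.** Let $\rho(t)$ be a power of $t$, possibly multiplied by $\log(2t)$. Write $X_t=O_*(\rho(t))$ if

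$$\Big\|\max_{T\le t\le2T}|X_t|\Big\|_p\le C_p\,\rho(T)\qquad\text{for all }T\ge1\text{ and }2\le p<\infty.$$

We use four rules.

- **(R1)** Orders add and multiply, by the Minkowski and Hölder inequalities. If $X_t=O_*(t^a)$ with $a>-1$, then $\sum_{u\le t}X_u=O_*(t^{a+1})$.
- **(R2)** If the power in $\rho$ is negative, then $\|\sup_{t\ge T}|X_t|\|_p\le C_p\rho(T)$, and so $X_t\to0$ almost surely. If it is positive, the same bound holds for $\max_{t\le T}|X_t|$. Both follow by summing over dyadic blocks.
- **(R3)** If $X_t=O_*(t^{-a})$ with $a>0$, then $\mathbf 1\{|X_t|>c\}=O_*(t^{-b})$ for all $b,c>0$. Indeed, the indicator is at most every positive power of $|X_t|/c$. When estimating a process of polynomial order, we may therefore assume $|X_t|\le c$.
- **(R4)** A martingale started at zero with increments bounded by $H$ satisfies $\|\max_{n\le N}|W_n|\|_p\le C_pH\sqrt N$. This follows from the Doob and Burkholder inequalities (Hall & Heyde, 1980, Chapter 2).

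**Quadratic expansion.** The function $(1+y)\log(1+y)-y-y^2/2$ is $O(|y|^3)$ on bounded subsets of $[-1,\infty)$. Hence, for all distributions $\xi$,

$$\big|\mathrm{KL}(\xi\|\pi)-\tfrac12\chi^2(\xi\|\pi)\big|\le C|\xi-\pi|^3,\tag{6}$$

where $C$ depends only on a positive lower bound for $\min_s\pi(s)$.

**Tracking.** Under either largest-deficit rule, every count stays within $M$ of its cumulative target. Before a selection the deficits sum to one, so the selected deficit is positive and remains above $-1$ afterwards. By induction all deficits exceed $-1$. After each selection they sum to zero, which gives the upper bound.

## B PROOFS FOR THE LOCAL SAMPLER

Throughout this appendix, $\pi=\pi^*$.

### B.1 Identifying the target and the leading coefficient

**Common notation.** Extend $r$ linearly along each path, and put

$$\gamma(u)=e^{mr(u)},\qquad z_n(u)=L_n(u)/\gamma(u).$$

Along a path from $s$ to $s'$ we have $\gamma(u_{j+1})/\gamma(u_j)=e^{r(s')-r(s)}$. So $u'$ wins a contest on $\ell=\{u,u'\}$ with probability $\gamma(u')/(\gamma(u)+\gamma(u'))$. For $\ell$ on path $e$, define

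$$\mu_\ell=a_\ell\big(\gamma(u)+\gamma(u')\big),\qquad\mu=\sum_\ell\mu_\ell,\qquad v_\ell=v_e,\qquad c_\ell=\mu_\ell v_\ell.$$

Let $\widetilde R$ be the effective resistance on the subdivided graph with conductances $c_\ell$. The definition of $a_\ell$, the series law, and monotonicity in (3) give

$$\mu_\ell\in e^{\pm m\delta}\frac{w_e}m,\qquad\mu\in e^{\pm m\delta},\qquad\widetilde R(s,s')\in e^{\pm m\delta}m^2R_w(s,s').\tag{7}$$

Consequently,

$$\widetilde\Phi:=\frac1{2m}\sum_{\{s,s'\}}\pi(s)\pi(s')\widetilde R(s,s')\in e^{\pm m\delta}\Phi(w;r).\tag{8}$$

*Proof of Theorem 3.1.* We use Lemmas B.1 and B.2 below. The output is proportional to $\pi\cdot(z_n+1/\gamma)$. By Lemma B.1 and (R2), $z_n(s)/n\to1/\mu$ almost surely for every $s$, which proves convergence. Lemma B.2 with $b=1/\mu$ gives

$$\frac{n^2}m\mathrm{KL}(\widehat\pi_n\|\pi)=\frac{\mu^2}{2m}\sum_{\{s,s'\}}\pi(s)\pi(s')(W_n^{ss'})^2+O_*(\sqrt n).$$

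By Lemma B.1, the expectation is $\mu\widetilde\Phi\,n+O(\sqrt n)$. Thus $A=\mu\widetilde\Phi$, and (7)–(8) give the bounds on $A$. □

**Lemma B.1 (Clock decomposition).** *Let $H\ge\max\{e^{m\delta},\max_{s,s'}R_w(s,s')\}$. For all responses $s,s'$ there is a martingale $W^{ss'}$, started at zero and with bounded increments, such that*

$$|z_n(s)-z_n(s')-W_n^{ss'}|\le CH^2.\tag{9}$$

*For every $N\ge1$ and $p\ge2$,*

$$\Big\|\max_{n\le N}\Big|z_n(s)-\frac n\mu\Big|\Big\|_p+\Big\|\max_{n\le N}\Big|\langle W^{ss'}\rangle_n-\frac n\mu\widetilde R(s,s')\Big|\Big\|_p\le C_pH^7\sqrt N.\tag{10}$$

*The constants depend only on $p,m,K$ and a bound on $\|r\|_\infty$. In particular, they do not depend on the smallest positive $w_e$.*

*Proof.* We first control differences between clocks and then the number of contests on each link.

**Step 1: Potentials.** Put $\mathcal D(y,h)=\sum_\ell c_\ell\nabla_\ell y\,\nabla_\ell h$. For any vertices $u,u'$, let $h$ be the potential of a unit current from $u$ to $u'$. We use the following network facts (Lyons & Peres, 2016, Chapter 2):

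$$\mathcal D(y,h)=y(u)-y(u')\ \text{ for all }y,\qquad\mathcal D(h,h)=\max h-\min h=\widetilde R(u,u').$$

Also, $\widetilde R$ satisfies the triangle inequality.

Let $Y_i$ be the position after step $i$, and define

$$W_n^{uu'}=\sum_{i\le n}\big(h(Y_i)-\mathbb E[h(Y_i)\mid\mathcal F_{i-1}]\big).$$

Its increments are bounded by $\widetilde R(u,u')$. The next link is determined by the past, so if $n_\ell$ counts the contests on $\ell$, then

$$\langle W^{uu'}\rangle_n=\sum_\ell n_\ell v_\ell(\nabla_\ell h)^2.\tag{11}$$

**Step 2: Summing the drift.** Let $n_{y,\ell}$ count the used alarms of link $\ell=\{y,y'\}$ at $y$. Every alarm strictly before $L_n(y)$ has been used, and none after it has been. Therefore

$$|n_{y,\ell}-a_\ell\gamma(y)z_n(y)|\le1.\tag{12}$$

At each such step, the conditional mean change of $h$ is

$$\frac{\gamma(y')}{\gamma(y)+\gamma(y')}\big(h(y')-h(y)\big).$$

Since $a_\ell\gamma(y)\gamma(y')/(\gamma(y)+\gamma(y'))=c_\ell$, the total drift is within $C\widetilde R(u,u')$ of

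$$\sum_y\sum_{\ell=\{y,y'\}}c_\ell z_n(y)\big(h(y')-h(y)\big)=-\mathcal D(z_n,h)=z_n(u')-z_n(u).$$

The drift and the martingale add up to $h(Y_n)-h(Y_0)$. Hence

$$|z_n(u)-z_n(u')-W_n^{uu'}|\le C\widetilde R(u,u').\tag{13}$$

For responses, (7) gives $\widetilde R(s,s')\le m^2H^2$, which proves (9).

**Step 3: Contest counts.** Write $[X]=\|\max_{n\le N}|X_n|\|_p$. By (13) and (R4),

$$[z(u)-z(1)]\le C_p\widetilde R(u,1)\sqrt N.$$

Suppose $u$ is an endpoint of a link $\ell$ on path $e$. Following that path to a response and using (7),

$$\mu_\ell\widetilde R(u,1)\le\frac{Hw_e}m\Big(\frac{Hm^2}{w_ev_e}+m^2H^2\Big)\le CH^3.$$

Adding (12) over the two endpoints therefore gives $[n_\ell-\mu_\ell z(1)]\le C_pH^3\sqrt N$. Summing over links gives the same bound for $[n-\mu z(1)]$. As $\mu_\ell\le\mu$ and $1/\mu\le H$, we obtain

$$[n_\ell-n\mu_\ell/\mu]\le C_pH^3\sqrt N,\qquad[z(s)-n/\mu]\le C_pH^4\sqrt N.$$

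Insert the first bound into (11) for a pair of responses. Since $(\nabla_\ell h)^2\le m^4H^4$ and $\mathcal D(h,h)=\widetilde R(s,s')$, this proves (10). □

**Lemma B.2 (From clocks to divergence).** *Let $\psi(t)$ be $1$ or $\log(2t)$. Suppose that positive vectors $z_t$ satisfy, for a constant $b>0$,*

$$z_t(s)=bt+O_*(\sqrt t),\qquad z_t(s)-z_t(s')=W_t^{ss'}+O_*(\psi(t)).$$

*Then $\xi_t\propto\pi z_t$ satisfies*

$$t^2\,\mathrm{KL}(\xi_t\|\pi)=\frac1{2b^2}\sum_{\{s,s'\}}\pi(s)\pi(s')(W_t^{ss'})^2+O_*\big(\sqrt t\,\psi(t)\big).$$

*Proof.* With $\bar z_t=\sum_s\pi(s)z_t(s)$,

$$\chi^2(\xi_t\|\pi)=\bar z_t^{-2}\sum_{\{s,s'\}}\pi(s)\pi(s')\big(z_t(s)-z_t(s')\big)^2.$$

The divergence is bounded, and the hypotheses give $W_t^{ss'}=O_*(\sqrt t)$. By (R3) we may thus assume $\bar z_t\ge bt/2$. Then $t^2/\bar z_t^2=b^{-2}+O_*(t^{-1/2})$ and $\xi_t-\pi=O_*(t^{-1/2})$. Apply (6) and (R1). □

### B.2 Comparing the local difficulties

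*Proof of Proposition 3.2.* Each inequality follows from a choice of design.

**The pairs used by RWPS.** For $e=\{s,s'\}$, write $p=p(s',s)$ and

$$F_e=\pi(s)q(s')p^m=\pi(s')q(s)(1-p)^m,\qquad\nu_e=\pi(s)q(s')+\pi(s')q(s).$$

Then $\sum_e\nu_e=U$, and

$$\nu_ev_e=F_e\,v_e\big(p^{-m}+(1-p)^{-m}\big)\ge2^{m-1}F_e.\tag{14}$$

For $m=1$ this is an equality. For $m\ge2$ it follows from $p^{-m}+(1-p)^{-m}\ge2v_e^{-m/2}$ and $v_e\le1/4$.

Let $(\phi_j)$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$, with $\phi_1=1$. The conductances $F_e$ have Dirichlet form $\langle h,(I-P)h\rangle_\pi$. By (3), their effective resistance is

$$R^F(s,s')=\sum_{j\ge2}\frac{(\phi_j(s)-\phi_j(s'))^2}{1-\lambda_j}.$$

Each $\phi_j$ with $j\ge2$ has variance one, so

$$\sum_{\{s,s'\}}\pi(s)\pi(s')R^F(s,s')=\sum_{j\ge2}\frac1{1-\lambda_j}=:\kappa.$$

Homogeneity and (14) now give $g\le\Phi(\nu/U;r)\le m2^{-m}U\kappa$.

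Since $P(s,s)\ge q(s)$, we have $\sum_{j\ge2}(1-\lambda_j)=K-\operatorname{tr}P\le K-1$. Cauchy–Schwarz yields $\kappa\ge K-1$. Hence $d=\kappa-(K-1)/2\ge\kappa/2$, which proves the first inequality.

**A tree design.** Put $b(s)=\max r-r(s)$ and group the responses by $\lfloor b(s)\rfloor$. Choose a best response in each nonempty group. List these leaders as $l_0,l_1,\dots$ in increasing order of $b$, taking $q(l_0)=q_*$. Then $b(l_i)\ge i$. Join consecutive leaders, and join every other response to its leader.

For an edge $e$ of this tree, let $S_e$ be the set it separates from $l_0$. The series law gives $\Phi(w;r)\le\frac m2\sum_e\pi(S_e)/(w_ev_e)$. Optimizing the weights,

$$g\le\frac m2\Big(\sum_e\sqrt{\pi(S_e)/v_e}\Big)^2.$$

For an edge inside a group, $S_e$ is a singleton and $1/v_e\le2+2\cosh1<6$. These edges contribute at most $\sqrt{6K}$ to the sum. For $e=\{l_i,l_{i+1}\}$,

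$$\frac1{v_e}\le4e^{b(l_{i+1})-b(l_i)},\qquad\pi(S_e)\le\min\Big\{1,\frac{e^{-mb(l_{i+1})}}{q_*}\Big\}\le q_*^{-1/m}e^{-b(l_{i+1})}.$$

These edges contribute at most $2q_*^{-1/(2m)}\sum_{i\ge0}e^{-i/2}\le(26\,q_*^{-1/m})^{1/2}$. By Cauchy–Schwarz, the squared total is at most $32(K+q_*^{-1/m})$. □

## C PROOFS FOR THE ADAPTIVE MULTI-PROMPT ALLOCATION

Appendix C.1 proves the lower bound. Appendices C.2 and C.3 construct the martingales for CTM and ACW. Both conclude through Lemma C.1, which is stated and proved in Appendix C.4.

### C.1 Deriving the information bound

*Proof of Proposition 4.1.* Work on the space of utilities with $r_x(1)=0$. Let $\pi_{r'}$ be the optimal policy under $r'$. Define matrices $Q$ and $\mathcal I(n)$, at the fixed utility $r$, by

$$y^\top Qy=\frac m2\sum_xf_x\operatorname{Var}_{\pi_x^*}(y_x),\qquad y^\top\mathcal I(n)y=\sum_{x,e}n_{x,e}v_{x,e}(\nabla_ey_x)^2.$$

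For positive weights $n$, both are positive definite. By (3), homogeneity, and Cauchy–Schwarz,

$$\operatorname{tr}\big(Q\,\mathcal I(n)^{-1}\big)=\sum_xf_x\Phi_x(n_x;r_x)\ge\sum_x\frac{f_xg_x}{\sum_en_{x,e}}\ge\frac G{\sum_{x,e}n_{x,e}}.\tag{15}$$

**Reduction to quadratic loss.** Fix $\eta\in(0,1)$. The gap of $\pi_{r''}$ under $r'$ is a Bregman divergence of the function

$$y\mapsto\frac1m\sum_xf_x\log\sum_sq_x(s)e^{my_x(s)},$$

whose Hessian at $r$ is $2Q$. For $r',r''$ in a small open ball $\mathcal U$ around $r$, this gap is therefore at least $(1-\eta)(r''-r')^\top Q(r''-r')$.

Given an output $\widehat\pi$, set $\widehat r=r''$ if $\widehat\pi=\pi_{r''}$ with $r''\in\mathcal U$. Otherwise set $\widehat r=r$. The policies indexed by $\mathcal U$ form a neighborhood of $\pi^*$. By Pinsker's inequality, all other policies have gap bounded away from zero when $r'$ is close enough to $r$.

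It suffices to prove the proposition for small $\delta$. We may thus assume that, throughout the cube $\|r'-r\|_\infty\le\delta$,

$$\Delta_B\ge(1-\eta)(\widehat r-r')^\top Q(\widehat r-r'),\qquad v_{x,e}(r')\le(1+\eta)v_{x,e}(r).$$

**Information.** Draw $r'$ from a product of squared-cosine densities vanishing on the boundary of the cube. This prior has a finite information matrix $\mathcal I_0$. The van Trees inequality (Gill & Levit, 1995) states that

$$\mathbb E\big[(\widehat r-r')(\widehat r-r')^\top\big]\succeq(\bar{\mathcal I}+\mathcal I_0)^{-1},$$

where $\bar{\mathcal I}$ is the prior mean of the Fisher information of the observations.

The query rule contributes nothing to the score, and the scores of successive outcomes are martingale differences. Hence $\bar{\mathcal I}\preceq(1+\eta)\mathcal I(\bar n)$, where the expected query counts $\bar n$ sum to at most $B$. Also $\mathcal I_0\preceq\mathcal I(c\mathbf 1)$ for some $c$ independent of $B$ and of the procedure. By (15), the Bayes gap is at least

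$$\frac{(1-\eta)G}{(1+\eta)B+c'}.$$

Let $B\to\infty$ and then $\eta\downarrow0$. □

### C.2 Controlling the objective gap of CTM

*Proof of Theorem 4.2.* Write $\omega=\omega^{\rm or}$. Tracking and forced exploration give

$$N_x(t)\ge\sqrt t/M-M\tag{16}$$

on every path. Each prompt is thus selected infinitely often, at times determined by the past. Its successive states $Y_{x,0},Y_{x,1},\dots$ form a Markov chain with kernel $P_x$.

**Step 1: Local estimates.** Omit $x$. For a function $\varphi$ on $\mathcal S$, choose $h$ with $h-Ph=\varphi-\pi^*(\varphi)$. Then

$$\sum_{i<n}\varphi(Y_i)-n\pi^*(\varphi)=\sum_{i=1}^n\big(h(Y_i)-Ph(Y_{i-1})\big)+h(Y_0)-h(Y_n)=O_*(\sqrt n)\tag{17}$$

by (R4). In particular, $V_n(s)=n\pi^*(s)+O_*(\sqrt n)$. Moreover,

$$\widehat P_n(s,s')-P(s,s')=\frac{V_n(s,s')-P(s,s')V_n(s)+O(1)}{V_n(s)+\alpha}.$$

Apart from the bounded term, the numerator is a martingale with increments bounded by one. By (R3), we may assume $V_n(s)\ge n\pi^*(s)/2$. Hence $\widehat P_n-P=O_*(n^{-1/2})$. By (R2),

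$$E(k):=\sum_x\sup_{n\ge k}|\widehat P_{x,n}-P_x|\quad\text{satisfies}\quad\|E(k)\|_p\le C_pk^{-1/2}.$$

**Step 2: Allocation error.** The map $d(\cdot)$ is smooth near $P_x$, and $d_x>0$. It follows that

$$|\bar\omega(t)-\omega|\le C\Big(E\big(\min_xN_x(t)\big)+t^{-1/2}\Big).\tag{18}$$

Indeed, when the bracket is small, the floor $\varepsilon_t$ is inactive and the allocation map is Lipschitz. Otherwise (18) holds because its left side is bounded.

By (16), the right side of (18) is $O_*(t^{-1/4})$. Tracking and (R1) give $N_x(t)/t-\omega_x=O_*(t^{-1/4})$. By (R3), we may now assume in (18) that $N_x(t)\ge\omega_xt/2$ for every $x$. This improves the bound to $O_*(t^{-1/2})$. Summing again,

$$N_x(t)=\omega_xt+O_*(\sqrt t).\tag{19}$$

**Step 3: The global martingale.** Let $(\phi_{x,j})$ be an orthonormal eigenbasis of $P_x$ in $L^2(\pi_x^*)$. For $j\ge2$, define

$$W_{x,j}(n)=\sum_{i=1}^n\frac{\phi_{x,j}(Y_{x,i})-\lambda_{x,j}\phi_{x,j}(Y_{x,i-1})}{1-\lambda_{x,j}}=\sum_{i=1}^n\phi_{x,j}(Y_{x,i})+O(1).$$

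Let $Z_t$ have coordinates

$$Z_t^{x,j}=\frac1{\omega_x}\sqrt{\frac{f_x}{2m}}\;W_{x,j}(N_x(t)).$$

Since the next prompt is determined by $\mathcal F_t$, this is a martingale with bounded increments. When $N_x(t)\ge1$, Parseval's identity gives

$$\chi^2(\widehat\pi_{x,t}\|\pi_x^*)=N_x(t)^{-2}\sum_{j\ge2}\big(W_{x,j}(N_x(t))+O(1)\big)^2.$$

By (19), (R3), and (R4), this quantity is $O_*(1/t)$, so the remainder in (6) is $O_*(t^{-3/2})$. Replacing $N_x(t)$ by $\omega_xt$ using (19), and applying (2), we obtain

$$t^2\Delta_t=|Z_t|^2+O_*(\sqrt t).\tag{20}$$

**Step 4: Predictable covariance.** The conditional covariance of the increments of $W_{x,j}$ and $W_{x,k}$ is a function of the current state. Its stationary mean is $\mathbf 1\{j=k\}(1+\lambda_{x,j})/(1-\lambda_{x,j})$. Different prompts never move in the same round.

Since $N_x(t)\le t$, (R2) allows us to evaluate (17) at $n=N_x(t)$ with error $O_*(\sqrt t)$. By (19), the predictable covariance matrix of $Z_t$ is therefore

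$$t\Sigma+O_*(\sqrt t),\qquad\Sigma=\operatorname{diag}\Big(\frac{f_x}{2m\omega_x}\cdot\frac{1+\lambda_{x,j}}{1-\lambda_{x,j}}\Big).$$

We have $\operatorname{tr}\Sigma=\sum_xf_xd_x/(m\omega_x)=D/m$. Lemma C.1 now proves (i)–(iii).

**Step 5: Iterated logarithm.** A real martingale $W$ with bounded increments and $\langle W\rangle_t\to\infty$ satisfies

$$\limsup_t\frac{W_t}{\sqrt{2\langle W\rangle_t\log\log\langle W\rangle_t}}=1$$

almost surely (Stout, 1970). By (R2), the errors in (20) and Step 4 are almost surely $o(t)$. Apply Stout's theorem to $y^\top Z_t$, with $y$ ranging over increasingly fine finite nets of the unit sphere. This gives

$$\limsup_t\frac{|Z_t|^2}{t\log\log t}=2\lambda_{\max}(\Sigma).$$

Together with (20), this proves (iv). □

### C.3 Controlling the objective gap of ACW

*Proof of Theorem 4.3.* Attach subscripts $x,k$ to the quantities of Appendix B.1 for prompt $x$ in epoch $k$. Among the first $t$ rounds, let $t_k$ be the number in epoch $k$, and let $n_{x,k}(t)$ be the number of those assigned to $x$. Tracking gives $|n_{x,k}(t)-\omega_{x,k}t_k|\le M$. Put

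$$\delta_k=\max_x\|\theta_{x,k}-r_x\|_\infty\le\sqrt k+C.\tag{21}$$

**Step 1: Stability of the design.** Changing each utility by at most $\delta$ changes each target probability by a factor in $e^{\pm2m\delta}$ and each $v_e$ by a factor in $e^{\pm2\delta}$. Hence, for every design $w$,

$$\Phi_x(w;\theta)\in e^{\pm6m\delta}\Phi_x(w;r_x)\qquad\text{if }\|\theta-r_x\|_\infty\le\delta.\tag{22}$$

It follows that $\Phi_x(w_{x,k};r_x)\in e^{\pm12m\delta_k}g_x$ and $\omega_{x,k}\in e^{\pm6m\delta_k}\omega_x^*$. With (7)–(8), this gives

$$\frac{\omega_{x,k}}{\mu_{x,k}}\in e^{\pm7m\delta_k}\omega_x^*,\qquad\widetilde\Phi_{x,k}\in e^{\pm13m\delta_k}g_x.\tag{23}$$

Every resistance in (4) is at most a constant times $\Phi$. Lemma B.1 therefore applies in epoch $k$ with $H_k=C_0e^{20m\delta_k}$, for a sufficiently large constant $C_0$. By (23) and $|e^y-1|\le|y|e^{|y|}$,

$$\Big|\frac{n_{x,k}(t)}{\mu_{x,k}}-\omega_x^*t_k\Big|+\Big|\frac{n_{x,k}(t)}{\mu_{x,k}}\widetilde\Phi_{x,k}-\omega_x^*g_xt_k\Big|\le CH_k(1+2^k\delta_k).\tag{24}$$

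**Step 2: Adding the epochs.** Using the totals after round $t$, define

$$z_{x,t}(s)=\frac{\bar L_x(s)}{\gamma_x(s)},\qquad\Lambda_{x,t}=\sum_k\frac{n_{x,k}(t)}{\mu_{x,k}}.$$

Conditional on the history before an epoch, its inputs and prompt schedule are fixed. We may thus apply (10) conditionally, with $N=2^k$, and sum over epochs by Minkowski's inequality. For any $\eta\ge0$, this shows that

$$\|H_k\|_p\le C_p2^{\eta k}\ \text{ for all }p,k\quad\Longrightarrow\quad z_{x,t}(s)=\Lambda_{x,t}+O_*(t^{1/2+7\eta}).\tag{25}$$

**Step 3: A first bound on the tuning error.** Take $\eta=1/32$. By (21), $H_k\le C2^{\eta k}$ on every path. By (7) and (23), for all sufficiently large $t$,

$$\Lambda_{x,t}\ge\sum_{k:\,2^k\le t}\Big(\frac{c\,t_k}{H_k}-MH_k\Big)\ge c't^{1-\eta}.$$

For such $t$, (25) gives $z_{x,t}(s)/\Lambda_{x,t}-1=O_*(t^{-1/4})$.

Before projection, the tuning error in epoch $k$ is

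$$\frac1m\log\frac{z_{x,t}(s)}{z_{x,t}(1)},\qquad t=2^k-1.$$

For large $k$, projection can only reduce its absolute value. If all the ratios $z_{x,t}(s)/\Lambda_{x,t}$ are within $1/2$ of one, then

$$\delta_k\le C\max_{x,s}\big|z_{x,t}(s)/\Lambda_{x,t}-1\big|.\tag{26}$$

The complementary event has probability $O(2^{-bk})$ for every $b$, and (21) still holds there. Hence $\|\delta_k\|_p\le C_p2^{-k/4}$ for every $p$.

In particular, $\mathbb P(\delta_k>1)=O(2^{-bk})$ for every $b$. Combined with the pathwise bound on $H_k$, this yields $\sup_k\|H_k\|_p<\infty$.

**Step 4: The square-root rate.** We can now use (25) with $\eta=0$. Summing (24) gives $\Lambda_{x,t}=\omega_x^*t+O_*(t^{3/4})$. By (R3), we may assume $\Lambda_{x,t}\ge\omega_x^*t/2$ in (26), which gives $\|\delta_k\|_p\le C_p2^{-k/2}$.

The right side of (24) now has $L^p$ norm $O(2^{k/2})$. Consequently,

$$z_{x,t}(s)=\omega_x^*t+O_*(\sqrt t).\tag{27}$$

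**Step 5: The global martingale.** Let $W_{x,t}^{ss'}$ be the sum over epochs of the martingales of Lemma B.1, evaluated at $n_{x,k}(t)$. It is an $(\mathcal F_t)$-martingale, and it is bounded for each fixed $t$. Summing (9) gives

$$z_{x,t}(s)-z_{x,t}(s')=W_{x,t}^{ss'}+O_*(\log(2t)).\tag{28}$$

Summing (10) and (24) gives

$$\frac1{2m}\sum_{\{s,s'\}}\pi_x^*(s)\pi_x^*(s')\langle W_x^{ss'}\rangle_t=\omega_x^*g_xt+O_*(\sqrt t).\tag{29}$$

Let $Z_t$ have one coordinate for each prompt and unordered pair, namely

$$\frac1{\omega_x^*}\sqrt{\frac{f_x\pi_x^*(s)\pi_x^*(s')}{2m}}\;W_{x,t}^{ss'}.$$

The output is proportional to $\pi_x^*z_{x,t}$. Lemma B.2, (2), and (27)–(29) therefore give

$$t^2\Delta_t=|Z_t|^2+O_*\big(\sqrt t\log(2t)\big),\qquad\langle Z\rangle_t=t\sum_x\frac{f_xg_x}{\omega_x^*}+O_*(\sqrt t).$$

The last sum equals $G$, so Lemma C.1 proves the three guarantees.

On a bounded set of utilities, the quantities $\pi_x^*(s)$, $v_{x,e}$, $\gamma_x(s)$, and $g_x$ are bounded above and away from zero. For $g_x$ this follows from (22). All constants in the proof are therefore uniform on such sets. Equation (22) also shows that $G$ is continuous in $r$, whence

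$$\lim_{\delta\downarrow0}\ \lim_{B\to\infty}\ B\sup_{\|r'-r\|_\infty\le\delta}\mathbb E_{r'}\Delta_B=G(r).$$

The bounds on $G$ follow from (5), $U<1$, and $m\le2^{m-1}$. □

### C.4 Passing to deterministic and stopping times

**Lemma C.1 (Martingale transfer).** *Let $\rho(t)$ be $\sqrt t$ or $\sqrt t\log(2t)$. Suppose that $Z$ is a square-integrable vector martingale with $Z_0=0$ and*

$$t^2\Delta_t=|Z_t|^2+O_*(\rho(t)),\qquad\langle Z\rangle_t=At+O_*(\rho(t)).$$

*Then parts (i)–(iii) of Theorem 4.2 hold, with $\rho(T)/T^2$ in place of $T^{-3/2}$.*

*Proof.* Part (i) follows from $\mathbb E|Z_T|^2=\mathbb E\langle Z\rangle_T$.

For (ii), the process

$$\frac{|Z_t|^2}{t^2}-\sum_{u=T+1}^t\frac{\langle Z\rangle_u-\langle Z\rangle_{u-1}}{u^2},\qquad t\ge T,$$

is a supermartingale. Optional stopping at $\sigma\wedge n$, Fatou's lemma, and summation by parts give

$$\mathbb E\frac{|Z_\sigma|^2}{\sigma^2}\le\sum_{u\ge T}\mathbb E\langle Z\rangle_u\Big(\frac1{u^2}-\frac1{(u+1)^2}\Big)\le\frac{2A}T+\frac{C\rho(T)}{T^2}.$$

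By (R2), $\mathbb E\sup_{t\ge T}\big|\Delta_t-|Z_t|^2/t^2\big|\le C\rho(T)/T^2$. This proves (ii).

For (iii), (R2) shows that

$$\Xi=\sup_{t\ge1}t^{-\beta}\Big(\big|t^2\Delta_t-|Z_t|^2\big|+\big|\langle Z\rangle_t-At\big|\Big)$$

has moments of every order. By Hölder's inequality,

$$\mathbb E[\Xi\,\sigma^\beta]\le\|\Xi\|_{1/(1-\beta)}\,(\mathbb E\sigma)^\beta.$$

In particular, $\mathbb E\langle Z\rangle_\sigma<\infty$. The stopped martingale is thus bounded in $L^2$, and $\mathbb E|Z_\sigma|^2=\mathbb E\langle Z\rangle_\sigma$. It follows that

$$\big|\mathbb E[\sigma^2\Delta_\sigma]-A\,\mathbb E\sigma\big|\le\mathbb E[\Xi\,\sigma^\beta]\le C_\beta(\mathbb E\sigma)^\beta.\qquad\square$$
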